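# A Short Proof of Finiteness and Optimality for the Kuno–Yamamoto Algorithm for Rank-Two Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Yamamoto gave a pivoting algorithm for maximizing a linear function over a polytope under one strictly quasiconcave constraint with rank-two monotonicity. They proved that it is finite and exact, provided that the data are nondegenerate and that no solution of the linear relaxation is feasible. We give a shorter proof under the same hypotheses. It orders the boundary of a planar convex set by the difference of the two coordinates, and shows that the algorithm cannot pass an optimal point without recording one. The edge theorem of reverse convex programming is not needed.

**Key words:** Global optimization, Reverse convex program, Rank-two monotonicity, Dual simplex method, Finite termination.

## 1. Introduction

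This paper concerns the reverse convex program

$$\text{maximize}\{c^{\mathrm T}x \mid x\in X,\ f(x)\le 0\}, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a polytope, and $f$ is a continuous, strictly quasiconcave, nondecreasing function of two linear forms $d_1^{\mathrm T}x$ and $d_2^{\mathrm T}x$. An upper bound on the product of two positive affine functions is a familiar constraint of this type. The feasible set may be disconnected, so local optimality does not imply global optimality.

For a general reverse convex constraint, Hillestad and Jacobsen [4] showed that some optimal solution lies on an edge of $X$, and derived a finite algorithm from this edge theorem (see also [10]). Other finite algorithms appear in [5, 9]. Pferschy and Tuy [8] exploited the rank-two structure to compute $\epsilon$-optimal solutions, and Tuy and Luc [11] treated monotonic constraints of higher rank by branch and bound. In [6], Kuno and Yamamoto proposed algorithm GLOBAL, which follows the curve $f=0$ in the plane of the two forms by dual pivots. Their main result, Theorem 4.4 of [6], states that GLOBAL is finite and exact for nondegenerate problems in which the constraint cuts off every solution of the linear relaxation. The only proof we know is the original one. It uses the edge theorem and ten further preliminary statements, and examines how the curve meets the edges of each cell of a parametric linear program.

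We prove the same theorem for the same algorithm. Apart from the facts on dictionaries needed to state GLOBAL, the proof uses four short lemmas and one inequality. Put $\tau(\xi)=\xi_1-\xi_2$. The value of $\tau$ increases along the points recorded by the algorithm, and until an optimal point is recorded it stays below its value at any optimal point. The main step is Lemma 3.1, which encloses the piece of the curve skipped in one iteration in the convex hull of the path actually walked. Since this hull is spanned by feasible points, we never have to decide which edges the curve meets or touches.

Ordering a monotone curve by diagonal lines is the planar case of Minty's parametrization [7]. Entrances and exits of cells are borrowed from path-following proofs of Sperner's lemma [3], and Lemma 2.3 is standard [4, 10]. From [6] we take the algorithm, its cells and the count of two crossings per edge. Our Lemma 3.2 and the first two steps in the proof of Theorem 4.1 are condensed versions of Lemmas 3.3 and 4.1–4.3 there. No result of [6] is assumed.

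Section 2 transfers the constraint to the plane, and section 3 analyzes the local search. Section 4 states the whole algorithm, proves the theorem and works through an example.

## 2. The constraint in the plane

We write the problem as

$$[\mathrm P]\ \left|\begin{array}{ll}\text{maximize}& c^{\mathrm T}x\\ \text{subject to}& Ax=b,\ x\ge 0,\ f(x)\le 0,\end{array}\right.$$

where $A\in\mathbb R^{m\times n}$. The set $X=\{x\mid Ax=b,\ x\ge0\}$ is nonempty, bounded and contained in an open convex set $X^\circ$, on which $f$ is continuous. Let $\pi(x)=(d_1^{\mathrm T}x,d_2^{\mathrm T}x)$, with $d_1,d_2$ linearly independent. For $x,y\in X^\circ$ we assume

$$f((1-\lambda)x+\lambda y)>\min\{f(x),f(y)\}\quad\text{if } f(x)\ne f(y),\ 0<\lambda<1, \tag{2.1}$$

$$f(x)\le f(y)\quad\text{if }\pi(x)\le\pi(y). \tag{2.2}$$

Let $z^*$ be the optimal value of [P], with $z^*=-\infty$ if [P] is infeasible, and let $\bar x$ maximize $c^{\mathrm T}x$ over $X$. As in [6], we assume

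$$c^{\mathrm T}\bar x>z^*, \tag{2.3}$$

so that $f(\bar x)>0$. The algorithm uses bases with $m+2$ columns, so $n\ge m+2$ is understood. The remaining hypothesis of [6] is nondegeneracy.

ASSUMPTION 2.1.

(i) The rank of $A$ is $m$, and a set of columns of $[A,b]$ has full rank whenever its part in $A$ does.

(ii) A submatrix of $[A^{\mathrm T},c,d_1,d_2]$ has full rank whenever its part in $A^{\mathrm T}$ does.

(iii) No vertex of $X$ is on the boundary of $\{x\in X^\circ\mid f(x)\le0\}$.

By (i), a point in the relative interior of a $k$-dimensional face of $X$ has exactly $m+k$ positive components. By (ii), any $k$ of the forms $c,d_1,d_2$ are then jointly one-to-one on every face of dimension at most $k$. Hence optimizing one form over $X$, with $j$ of the others fixed, gives at most one solution: an edge of the optimal set would lie in a face of dimension at most $j+1$. Finally, if $f(x)=0$, then $f>0$ on the segment $(x,\bar x]$ by (2.1). So (iii) implies that $f\ne0$ at every vertex of $X$.

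Define

$$K=\{\pi(x)\mid x\in X^\circ,\ f(x)>0\}+\mathbb R^2_+,$$

and let $\bar K$ and $\partial K$ be its closure and boundary in $\mathbb R^2$.

LEMMA 2.2. *The set $K$ is open and convex. For $x\in X^\circ$, we have $f(x)>0$ if and only if $\pi(x)\in K$, and $f(x)\ge0$ if and only if $\pi(x)\in\bar K$.*

*Proof.* A continuous function satisfying (2.1) is quasiconcave [1]. Thus $\{x\in X^\circ\mid f(x)>0\}$ is open and convex, and so is $K$, because $\pi$ is linear and onto. The first equivalence follows from (2.2). If $f(x)=0$, then $\pi$ maps $(x,\bar x]$ into $K$, so $\pi(x)\in\bar K$. Conversely, let $\pi(x)\in\bar K$ and choose $y$ with $\pi(y)=(1,1)$. Then $\pi(x+\epsilon y)\in K$ for small $\epsilon>0$, and $f(x)\ge0$ by continuity. □

Both $K$ and $\bar K$ are closed under increasing the coordinates, and a point that exceeds a point of $\bar K$ in both coordinates lies in $K$. Let $\tau(\xi)=\xi_1-\xi_2$, and call the level lines of $\tau$ *diagonals*. The last observation gives

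$$p\notin K,\ q\in\bar K,\ \tau(p)=\tau(q)\ \Longrightarrow\ p\le q, \tag{2.4}$$

$$\alpha,\beta\in\partial K,\ \alpha_1<\beta_1\ \Longrightarrow\ \tau(\alpha)<\tau(\beta). \tag{2.5}$$

In particular, $\tau$ is one-to-one on $\partial K$ by (2.4).

LEMMA 2.3. *If $x\in X$ and $f(x)<0$, then $c^{\mathrm T}x<z^*$. Hence $\pi$ maps every optimal solution of [P] into $\partial K$.*

*Proof.* A short step from $x$ toward $\bar x$ preserves feasibility and, by (2.3), increases the objective. □

## 3. The local search

For $\xi$ in the polygon $\Xi=\pi(X)$, let $x^*(\xi)$ be the unique solution of

$$[\mathrm P(\xi)]\quad\text{maximize}\{c^{\mathrm T}x\mid x\in X,\ \pi(x)=\xi\}.$$

The basic solution of an optimal basis is an affine function of $\xi$, and the basis stays optimal on the polygon $\Phi$ where this function is nonnegative (see e.g. [2]). We call $\Phi$ a *cell*. On $\Phi$ the map $x^*$ is an affine bijection, inverse to $\pi$, onto the face of $X$ where the nonbasic variables vanish. It therefore sends corners of $\Phi$ to vertices of $X$, and sides to edges.

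### 3.1. Crossings, walks and pivots

A *crossing* is a point $\xi\in\Xi\cap\partial K$ such that $x^*(\xi)$ lies on an edge of $X$ containing a point with $f>0$. The line through the image of this edge meets $K$ in an open interval with endpoint $\xi$. So each edge gives at most two crossings. The open ray of this line that leaves $\xi$ away from $K$ misses $\bar K$, because a point strictly between a point of $K$ and a point of $\bar K$ lies in $K$.

At a crossing $\xi$, the point $x^*(\xi)$ is not a vertex, so it has $m+1$ positive components. In any optimal basis, exactly one basic variable therefore vanishes. Write its row of the dictionary as

$$x_s=r(\xi)-\sum_{j\ \text{nonbasic}}a_jx_j. \tag{3.1}$$

The affine function $r$ is not identically zero, since otherwise a two-dimensional set of points of $X$ would have the same $m+1$ positive components. Near $\xi$ the cell is thus the half-plane $r\ge0$, and its side through $\xi$ is the image of the edge through $x^*(\xi)$. Orient the boundary of the cell counterclockwise. We call $\xi$ an *entrance* of the cell if the boundary points just before $\xi$ are in $K$, and an *exit* if those just after $\xi$ are. Exactly one of these holds.

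The local search alternates two moves.

*Walk.* From an entrance $\alpha$, follow the boundary of the cell counterclockwise as far as possible without entering $K$. The walk ends at a point $\beta\in\partial K$, and $\beta\neq\alpha$ because the points just before $\alpha$ are in $K$. Since $f\ne0$ at vertices, $\beta$ is not a corner and hence is an exit. For the same reason, $f(x^*(\eta))<0$ at every corner $\eta$ passed.

*Pivot.* At an exit $\beta$, make a dual pivot in row (3.1) if some $a_j$ is negative. The entering variable takes the value $r(\xi)/a_j$ with $a_j<0$, so near $\beta$ the new cell is the half-plane $r\le0$. The common side is now traversed in the opposite direction, and $\beta$ is an entrance of the new cell.

If no $a_j$ is negative, we call the exit *terminal*. Then (3.1) shows that $r\ge0$ on $\Xi$. So if $v$ is the counterclockwise direction of the side through $\beta$, the line $\beta+\mathbb Rv$ supports $\Xi$ with outer normal $(v_2,-v_1)$. In particular, $\beta$ is on the lower boundary of $\Xi$ when $v_1>0$.

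LEMMA 3.1. *If a walk leads from $\alpha$ to $\beta$, then $\tau(\alpha)<\tau(\beta)$, and every $\xi\in\partial K$ with $\tau(\alpha)\le\tau(\xi)\le\tau(\beta)$ is in the convex hull of the walk.*

*Proof.* We have $\tau(\alpha)\ne\tau(\beta)$, and the chord $[\alpha,\beta]$ lies in $\bar K$. By continuity, the diagonal through any point $q$ of the chord meets the walk at some point $p\notin K$. By (2.4), $p\le q$, and a point $\xi\in\partial K$ on this diagonal satisfies $p\le\xi\le q$. So $\xi$ is in the convex hull of the walk.

The walk leaves $\bar K$ just after $\alpha$, so it is not the chord, and $p\ne q$ for some $q$. A counterclockwise arc of a convex polygon lies to the right of its directed chord. Hence $(-1,-1)$ points to the right of $\beta-\alpha$, which means $\tau(\beta-\alpha)>0$. □

LEMMA 3.2. *If $\beta$ is a terminal exit with $v_1\le0$, then $\tau(\xi)\le\tau(\beta)$ for all $\xi\in\Xi\cap\bar K$.*

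*Proof.* Since $\beta\notin K$ and $\beta+\epsilon v\in K$ for small $\epsilon>0$, we have $v_2>0$. Thus $\tau(v)<0$, and the outer normal $(v_2,-v_1)$ is nonnegative. If $\tau(\xi)>\tau(\beta)$, the diagonal through $\xi$ meets the supporting line at a point $p=\beta-\lambda v$ with $\lambda>0$. As $\xi\in\Xi$, we have $\xi\le p$, so $p\in\bar K$. But $p$ is on the ray that leaves $\beta$ away from $K$, and this ray misses $\bar K$. □

### 3.2. Procedure LOCAL

The input is a crossing $\xi$.

```
procedure LOCAL(ξ);
begin
  record ξ and let Φ be the cell of an optimal basis of [P(ξ)];
  if ξ is an entrance of Φ then
    walk from ξ, replace ξ by the exit reached, and record it;
  while the exit ξ is not terminal do begin
    pivot at ξ and let Φ be the new cell;
    walk from ξ, replace ξ by the exit reached, and record it
  end;
  return ξ and the direction v of its side
end;
```

## 4. The global search

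Let $x^1$ be the unique minimizer of $d_1^{\mathrm T}x$ over $X$. Put $\omega^1=d_1^{\mathrm T}x^1$ and $M=\max\{d_1^{\mathrm T}x\mid x\in X\}$. For $\omega\in[\omega^1,M]$, let $x^{\mathrm C}(\omega)$ maximize $c^{\mathrm T}x$, and let $x^{\mathrm D}(\omega)$ minimize $d_2^{\mathrm T}x$, over $\{x\in X\mid d_1^{\mathrm T}x=\omega\}$. As $\omega$ increases, each of these solutions traces a path of edges of $X$, which the parametric simplex method follows from vertex to vertex [2]. On both paths $x=x^*(\pi(x))$, by uniqueness. The image of the second path is the lower boundary of $\Xi$.

### 4.1. Starting procedures

Procedure START1 is called when $f(x^1)<0$. It follows $x^{\mathrm C}$ from $x^1$ to the first vertex with $f>0$, which exists because the path contains $\bar x$. It returns the crossing $\alpha$ at which the image of the last edge enters $K$.

Procedure START2$(\omega)$ is called when the lower boundary of $\Xi$ lies in $K$ immediately to the right of $\xi_1=\omega$. This is so at $\omega^1$ if $f(x^1)>0$, and at a terminal exit with $v_1>0$. The procedure follows $x^{\mathrm D}$ from $\omega$ to the first vertex with $f<0$, and returns the crossing $\alpha$ at which the image of the last edge leaves $K$. Thus $\alpha_1>\omega$. If there is no such vertex, it returns *none*. By convexity of $K$,

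$$\text{the lower boundary lies in $K$ over $(\omega,\alpha_1)$, or over $(\omega,M]$ if \textit{none} is returned.} \tag{4.1}$$

### 4.2. The algorithm and its correctness

```
algorithm GLOBAL;
begin
  {phase 1}
  if f(x¹) < 0 then α := START1 else α := START2(ω¹);
  {phase 2}
  while α ≠ none do begin
    (β, v) := LOCAL(α);
    if v₁ > 0 then α := START2(β₁) else α := none
  end;
  if some point was recorded then
    output the best x*(ξ) over all recorded points ξ
end;
```

REMARK. This is algorithm GLOBAL of [6]. Exits and entrances are cases 3.1 and 3.2 there, and *none* is signalled there by the abscissa $M$. In four places we follow the text of [6] where its pseudocode is misprinted or ambiguous. The test in phase 1 is on $f(x^1)$, as in its section 4.4. A walk ends where it would first enter $K$, as in its section 3.1. The last test in LOCAL, our $v_1\le0$, concerns the side through the final point, as in its Lemma 3.3. START2 does not return its own starting point, as the proof of its Theorem 4.4 requires.

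THEOREM 4.1 (Kuno and Yamamoto). *Under the hypotheses of section 2, including (2.3) and Assumption 2.1, algorithm GLOBAL stops after finitely many pivot operations. If [P] is feasible, it outputs a globally optimal solution. Otherwise it records no point.*

*Proof.* By Lemma 3.1 and (2.5), $\tau$ increases strictly along the recorded points. These are crossings, of which there are finitely many. Each call of START1 or START2 is finite, and each pivot in the loop of LOCAL is followed by a new record. So GLOBAL stops. Every recorded $\xi$ is on $\partial K$, so $x^*(\xi)$ is feasible. This settles the infeasible case.

Now let $\zeta$ be the image under $\pi$ of an optimal solution. Then $\zeta\in\partial K$ and $c^{\mathrm T}x^*(\zeta)=z^*$. The set

$$S=\{x\in X\mid c^{\mathrm T}x<z^*\}$$

is convex, and by Lemma 2.3 it contains every vertex with $f<0$. Suppose, for a contradiction, that $x^*(\xi)\in S$ for every recorded $\xi$. We show by induction that

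$$\tau(\xi)<\tau(\zeta)\quad\text{for every recorded }\xi. \tag{4.2}$$

*Step 1: START1 returns $\alpha$.* For $\omega\le\alpha_1$, the point $x^{\mathrm C}(\omega)$ is a convex combination of $x^*(\alpha)$ and vertices with $f<0$, so it is in $S$. But $c^{\mathrm T}x^{\mathrm C}(\zeta_1)\ge z^*$. Hence $\alpha_1<\zeta_1$, and (2.5) gives $\tau(\alpha)<\tau(\zeta)$.

*Step 2: START2$(\omega)$ is called.* First, $\omega<\zeta_1$. In phase 1 this holds because $x^1$ is infeasible and is the only point of $X$ with $d_1^{\mathrm T}x=\omega^1$. In phase 2 we have $\omega=\beta_1$ and $\tau(\beta)<\tau(\zeta)$. Here $\zeta_1<\beta_1$ would contradict (2.5), and $\zeta_1=\beta_1$ would put $\zeta$ below the lower boundary.

Since $\zeta\notin K$, no point of $K$ is $\le\zeta$. So by (4.1) the procedure returns a crossing $\alpha$ with $\alpha_1\le\zeta_1$, and $\alpha\ne\zeta$ because $x^*(\alpha)\in S$. If $\alpha_1=\zeta_1$, then $\zeta$ is strictly above $\alpha$, and the points of the lower boundary just left of $\alpha$ are in $K$ and $\le\zeta$, which is impossible. Hence $\alpha_1<\zeta_1$, and again $\tau(\alpha)<\tau(\zeta)$.

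*Step 3: a walk leads from $\alpha$ to $\beta$, with $\tau(\alpha)<\tau(\zeta)$.* If $\tau(\zeta)\le\tau(\beta)$, then by Lemma 3.1, $\zeta$ is a convex combination of $\alpha$, $\beta$ and the corners passed. The map $x^*$ is affine on the cell and sends all these points into $S$. So $x^*(\zeta)\in S$, which is false. Hence $\tau(\beta)<\tau(\zeta)$.

This proves (4.2). The algorithm can stop only when START2 returns *none*, or at a terminal exit with $v_1\le0$. Step 2 excludes the first possibility, and (4.2) with Lemma 3.2 excludes the second. This contradicts finiteness. So some recorded point gives a feasible solution of value $z^*$, and the output is optimal. □

### 4.3. Numerical example

Let $X=\{x\in\mathbb R^4\mid x_1+x_2+x_3+x_4=1,\ x\ge0\}$, and take

$$c=(0,1,3,6)^{\mathrm T},\quad d_1=(-1,3,1,5)^{\mathrm T},\quad d_2=(3,-1,5,1)^{\mathrm T},\quad f(x)=\min\{d_1^{\mathrm T}x,\ d_2^{\mathrm T}x\}.$$

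The hypotheses of section 2 hold, and $K$ is the open positive quadrant. The vertices of $X$ project to $\eta^1=(-1,3)$, $\eta^2=(3,-1)$, $\eta^3=(1,5)$ and $\eta^4=(5,1)$. The cells are the triangles $\eta^1\eta^4\eta^3$ and $\eta^1\eta^2\eta^4$. Table I lists the recorded points.

*Table I. The run of GLOBAL.*

| move | recorded point $\xi$ | $\tau(\xi)$ | $c^{\mathrm T}x^*(\xi)$ |
|---|---|---|---|
| START1 | $(0,4)$ | $-4$ | $3/2$ |
| walk past $\eta^1$ | $(0,8/3)$ | $-8/3$ | $1$ |
| pivot, walk past $\eta^1$ | $(0,2)$ | $-2$ | $1/4$ |
| START2(0) | $(2,0)$ | $2$ | $3/4$ |
| walk past $\eta^2$ | $(4,0)$ | $4$ | $7/2$ |

The call START2(4) then returns *none*, and the output is $x^*(4,0)=(0,\tfrac12,0,\tfrac12)^{\mathrm T}$. The first three points share their first coordinate and the last two share their second. So neither coordinate is strictly monotone along the run, while $\tau$ is.
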